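# Limits of Continuity in Primal-Dual Algorithms for the Facility Location and k-Median Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual algorithm of Jain and Vazirani attacks the $k$-median problem by charging a price $z$ for every center. Charikar and Guha proved that its dual solution is continuous in $z$, with slope at most $2^n$. We show that the exponential is unavoidable. With unit demands, candidate sites distinct from the clients, and integer distances $O(n^2)$, the slope can be $2^{\Omega(n)}$. On the same instances the number of centers rises and falls by $\Omega(n)$ exponentially often. It is NP-hard to decide whether some price in a given interval opens exactly $k$ centers.

The obstruction is not confined to this algorithm. Call a dual solution a *$K$-certificate* if it meets the per-client witness condition from which the primal-dual analysis derives the factor $K$. Suppose distances are polynomially bounded integers and prices lie between 1 and a polynomial. Moving between two prices through $K$-certificates, in steps of size $1/n^2$, then takes in the worst case $2^{\Omega(n)}$ steps for $K=3$. It takes $n^{\Theta(\epsilon^{-1}\log n)}$ steps for $K=3+\epsilon$ with fixed $0<\epsilon\le 1/2$, and polynomially many for $K=7$.

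## 1 Introduction

This paper studies how primal-dual solutions of the facility location problem depend on the facility cost. Jain and Vazirani [9] gave a primal-dual algorithm with the following property: if all facilities cost $z$ and exactly $k$ are opened, the result is a 3-approximation for $k$-median. The number of centers may skip $k$ as $z$ varies. They therefore combined two solutions, and obtained the factor 6.

Charikar and Guha [4] lowered this factor to 4. Their analysis rests on a continuity theorem [4, Theorem 5.2]: changing the price by $\theta$ changes every dual variable by at most $2^n|\theta|$. Because of the factor $2^n$, their search for the price runs to exponentially fine precision.

Archer, Rajagopalan and Shmoys [2] combined continuity with maximum independent sets, and so bounded the integrality gap by 3 without a polynomial time algorithm. Ahmadian, Norouzi-Fard, Svensson and Ward [1] avoided maximum independent sets by walking through a sequence of nearby dual solutions and updating the centers along the way. They relaxed the witness condition of [9] by a factor $1+\epsilon$ and obtained a sequence of length $n^{O(\epsilon^{-1}\log n)}$. Their polynomial time version uses a substantially weaker notion of solution, in which some clients lack good witnesses.

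Other methods now give better ratios. Cohen-Addad et al. [5] reached $2+\epsilon$ for $k$-median with the greedy algorithm of [8]. Iterative rounding [3] has led to the optimal factors $1+2/e+\epsilon$ for $k$-median [11] and $1.463\ldots$ for facility location [7]. These results do not say whether the superpolynomial bounds in [4] and [1] reflect the primal-dual method or only its analysis. We know of no earlier superpolynomial lower bound for either.

### 1.1 Our Results

We show that both bounds reflect the method. The central observation is that *dual solutions can be forced to compute*. Given a circuit of minima and subtractions, we build a metric instance in which every $K$-certificate with $3\le K\le 7/2$ evaluates the circuit on the price. The output of the circuit controls the number of centers (Theorem 2.1).

We apply this to a circuit that repeatedly folds an interval. The dual of the Jain–Vazirani algorithm then has slope $2^{\Omega(n)}$, and the number of centers oscillates $2^{\Omega(n)}$ times (Theorem 3.1). Thus the continuity theorem of [4] is tight up to the constant in the exponent.

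Our main result concerns any algorithm that moves through $K$-certificates in small steps. For polynomially bounded distances it needs $2^{\Omega(n)}$ steps when $K=3$, and $n^{\Omega(\epsilon^{-1}\log n)}$ steps when $K=3+\epsilon\le 7/2$ (Theorem 3.2). This holds even if facilities need only be paid for up to an error of $1/n^2$. The second bound matches the length obtained in [1]; we include a short proof of that upper bound in our setting (Theorem 4.1). The behavior changes for larger constants: a simple rule gives paths of polynomial length for $K=7$ (Theorem 4.2).

We also show that it is NP-hard to decide whether some price in a given interval makes the Jain–Vazirani algorithm open exactly $k$ centers (Theorem 3.3).

These are results about a technique, and they improve no approximation ratio. They do not rule out binary search on the price, or algorithms that let some clients violate the witness condition. We do not locate the transition between $K=7/2$ and $K=7$.

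Repeated folding is the standard way to obtain exponentially many linear pieces from a small circuit; see Telgarsky [12]. Hardness results about the course of a particular algorithm are in the spirit of Disser and Skutella [6]. The rule for $K=7$ uses the radii of Mettu and Plaxton [10].

### 1.2 Problem Definition

An instance consists of *sites* $i$ and *clients* $j$, with $n$ points in all, in a metric $c$. Demands are unit. The *$k$-median problem* asks for a set $S$ of $k$ sites minimizing $\sum_j c(j,S)$. In the *facility location problem* with price $z>0$, the size of $S$ is free and the objective is $z|S|+\sum_j c(j,S)$.

Write $a^+=\max(a,0)$. For a vector $\alpha\ge0$ indexed by clients, the *load* of site $i$ is $\sum_j(\alpha_j-c_{ij})^+$. The vector is *feasible* at price $z$ if no load exceeds $z$. In that case $\sum_j\alpha_j-kz$ is a lower bound on the $k$-median optimum.

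Client $j$ *contributes* to $i$ if $\alpha_j>c_{ij}$. Let $t_i$ be the largest $\alpha_j$ among the contributors of $i$, or 0 if there are none. Given a *tolerance* $\delta\ge0$, a site is *paid for* if its load is at least $z-\delta$. The tolerance is zero unless we say otherwise.

**Definition 1** *A feasible vector $\alpha$ is a $K$-certificate if every client $j$ has a paid for site $i$, called a witness, with*
$$c_{ij}+2t_i\le K\alpha_j .$$

Two paid for sites *conflict* if they have a common contributor. A *pruning* is a maximal conflict-free set of paid for sites. Definition 1, a version of the condition in [1], is what the usual analysis needs.

**Lemma 1.1 ([9, 1])** *If $K\ge 1$ and $S$ is a pruning of a $K$-certificate, then $\sum_jc(j,S)+K(z-\delta)|S|\le K\sum_j\alpha_j$.*

**Proof:** A client contributes to at most one $i\in S$, and then $c_{ij}+K(\alpha_j-c_{ij})\le K\alpha_j$. For any other client, its witness $i$ lies in $S$ or conflicts with a member of $S$. Hence $c(j,S)\le c_{ij}+2t_i\le K\alpha_j$. Sum over clients. □

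The *primal-dual algorithm* of [9] raises all $\alpha_j$ from zero at the same speed. It freezes $\alpha_j$ once $\alpha_j\ge c_{ij}$ for some paid for site $i$. That site has $t_i\le\alpha_j$, so the result is a 3-certificate. The algorithm then prunes greedily in increasing order of $t_i$.

**Definition 2** *A $K$-path is a sequence of $K$-certificates with tolerance $1/n^2$, each at its own price, in which consecutive vectors differ by at most $1/n^2$ in every coordinate.*

The prices along a path need not be monotone.

## 2 Circuits and the Dual Solution

In this section we show how to make a dual solution evaluate a circuit. Throughout, $K=3+\epsilon$ with $0\le\epsilon\le1/2$, and $0\le\delta\le1/2$.

A *circuit* has gates on levels $0,\dots,H-1$ and one argument $x\in[2,3]$. The only gate on level 0 is the *input*. A gate on level $\lambda\ge1$ has a nonempty list of *terms* $(a,U)$. Here $a$ is a positive integer and $U$ is a possibly empty set of gates on levels $\lambda-1$ and $\lambda-2$. There is also one *output term*, regarded as being on level $H$.

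Given numbers $X_v$ for the gates, the *value* of a term is $a-X(U)$, where $X(U)=\sum_{u\in U}X_u$. The numbers form a *$\delta$-evaluation* at $x$ if the input is within $\delta$ of $x$, and every other gate is within $\delta$ of the smallest value of its terms. A $\delta$-evaluation of the first few levels always extends to the whole circuit.

The circuit is *$\delta$-admissible* if every term has value at least 1 in every $\delta$-evaluation, for every $x\in[2,3]$. All gate values are then positive. We write $R(x)$ for the value of the output term in the exact evaluation.

### 2.1 The instance

Fix a $\delta$-admissible circuit and an integer $M\ge1$. Let $A$ be the largest constant in a term, and put $Z=A+3$. We will use the prices $z=A+x$ for $x\in[2,3]$. Define
$$b_0=1000Z,\qquad b_{\lambda+1}=\lceil(1+\epsilon/2)\,b_\lambda\rceil+2Z .$$
Then
$$b_{\lambda+1}\le1.253\,b_\lambda,\qquad b_H\le(1+\epsilon/2)^H(1000+3H)Z. \tag{1}$$

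We build a bipartite graph in which every client $j$ has a level $\lambda$, and we write $b(j)=b_\lambda$. An *ordinary edge* at $j$ has length $b(j)$. A *pendant site with discount $a$* is a new site joined only to $j$, by an edge of length $b(j)-a$.

1. Every gate is a client on the same level. The input gets a pendant site with discount $A$.
2. There are $M$ *leaf* clients on level $H$. Each gets a pendant site with discount $A$.
3. Every term $(a,U)$ on level $\lambda$ gets a *bias* client on level $\lambda-1$, which has a pendant site with discount $a$.
4. Every term also gets a *term site*. Ordinary edges join it to its *lower clients*, which are its bias client and the gates in $U$. They also join it to its *upper client*, the gate that owns the term. The upper clients of the output term are the leaves.

The metric $c$ is the shortest path distance, truncated at $4b_H$. For a vector $\alpha$, call $p_j=\alpha_j-b(j)$ the *payment* of $j$.

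**Lemma 2.1** *Let $\alpha$ be feasible at a price $z\le Z$. Then $p_j\le Z$ for all $j$, and clients contribute only to adjacent sites. A pendant site of $j$ with discount $a$ has load $(p_j+a)^+$. A term site has load $\sum p_j^+$, summed over its neighbors.*

**Proof:** Every edge has length at least $999Z$. A route from $j$ to a site that is not a single edge has at least three edges, so it is longer than $b(j)+Z$. The truncation value is also larger than $b(j)+Z$. Hence adjacent points are at the distance given by their edge. Feasibility at any neighbor of $j$ gives $\alpha_j\le b(j)+Z$, and the rest follows. □

The bias client of a term is meant to pay $z-a$. This cancels the price and leaves room $a$ for the gates.

### 2.2 Analysis

**Lemma 2.2** *Let $\alpha$ be a $K$-certificate with tolerance $\delta$ at the price $z=A+x$, where $x\in[2,3]$. Then:*

*(a) every witness of a client $j$ is its pendant site, or a term site of which $j$ is an upper client;*

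*(b) the bias client of a term $(a,U)$ pays between $z-a-\delta$ and $z-a$;*

*(c) the payments of the gates form a $\delta$-evaluation at $x$.*

**Proof:** We use induction on the level. Assume the claims for all clients below level $\lambda\le H$.

*Upper bounds.* By feasibility at the pendant sites, every bias client pays at most $z-a$, and the input pays at most $x$. Let $v$ be any other gate on level $\lambda$, and let $(a,U)$ be one of its terms. The lower clients of this term together pay at least $z-a-\delta+p(U)$. Therefore
$$p_v\le\min_{(a,U)}\bigl(a-p(U)\bigr)+\delta. \tag{2}$$
Let $X$ be a $\delta$-evaluation that equals the payments below level $\lambda$ and equals these upper bounds on level $\lambda$.

*Paid for sites have large $t_i$.* Let $i$ be paid for, and let $\mu$ be the highest level of a neighbor of $i$. We claim that
$$t_i>b_{\min(\mu,\lambda+1)}. \tag{3}$$
If $i$ is a pendant site, its client pays at least $z-A-\delta>0$, which gives (3). Suppose that $i$ is the site of a term $(a,U)$ and that (3) fails. Then every contributor is a lower client on level at most $\lambda$. By admissibility, the load of $i$ is at most $z-a+X(U)\le z-1$, a contradiction.

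*Witnesses.* Let $j$ be on level $\lambda$, so that $\alpha_j\le b_\lambda+Z$, and let $i$ be paid for. If $j$ is a lower client of $i$, then (3) gives
$$c_{ij}+2t_i>b_\lambda+2b_{\lambda+1}\ge Kb_\lambda+4Z>K\alpha_j .$$

Now suppose $i$ is not adjacent to $j$. If $c_{ij}=4b_H$, then already $c_{ij}>K\alpha_j$. Otherwise take a shortest route from $j$ to $i$, and let it pass through $q\ge1$ other clients. Consecutive clients on it differ in level by at most two, and only its last edge can be discounted.

Put $\sigma=1.58$. By (1), the $s$th of these clients has $b(\cdot)\ge\sigma^{-s}b_\lambda$. By (3), $t_i>\sigma^{-q}b_\lambda$. Thus
$$c_{ij}+2t_i\ge b_\lambda\Bigl(1+2\sum_{s=1}^q\sigma^{-s}+2\sigma^{-q}\Bigr)-Z .$$
Since $\sigma\le2$, the bracket is smallest at $q=1$. The right side is therefore at least $3.53\,b_\lambda$, whereas $K\alpha_j\le3.5\cdot1.001\,b_\lambda$. This proves (a) on level $\lambda$.

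*Lower bounds.* By (a), a bias client or input on level $\lambda$ has its pendant site paid for. It therefore pays at least $z-a-\delta$ or $x-\delta$, respectively. Any other gate $v$ on level $\lambda$ has a term $(a,U)$ whose site is paid for. Then $p_v^+\ge a-p(U)-\delta>0$. Together with (2), this proves (b) and (c) on level $\lambda$. □

Let $k_0$ be one more than the number of terms, counting the output term.

**Theorem 2.1** *Let $\alpha$ be a $K$-certificate with tolerance zero at the price $A+x$, where $x\in[2,3]$. Every gate pays its exact value at $x$. Moreover:*

*(a) if $R(x)<2$, every pruning has $k_0-1$ or $k_0$ sites;*

*(b) if $R(x)>3M$, every pruning has $k_0+M-1$ or $k_0+M$ sites.*

*In both cases the primal-dual algorithm opens the larger number.*

**Proof:** The first claim is Lemma 2.2(c).

The pendant site of a bias client is paid for. It conflicts with the corresponding term site if that site is paid for, and with nothing else. So a pruning contains exactly one site from each such pair, which accounts for $k_0-1$ sites.

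The pendant site of the input may add one more. By (3) its $t_i$ is smaller than that of any site it conflicts with, so the primal-dual algorithm picks it.

It remains to count the pendant sites of leaves. Such a site is paid for exactly when its leaf pays $x$, and no leaf pays more. The lower clients of the output site leave room $R(x)$. If $R(x)<2$, no leaf can pay $x$. If $R(x)>3M$, the output site is not paid for. By Lemma 2.2(a) all $M$ pendant sites are then paid for, and they are in no conflict. □

## 3 Lower Bounds

We first describe the circuit used in all three results. Let $w$ be a positive multiple of 4, and define
$$\phi(y)=\min_{r\in\{0,2,\dots,w\}}|wy-r| .$$
This function maps each interval $[s/w,(s+1)/w]\subseteq[0,1]$ linearly onto $[0,1]$. On $[0,1]$, its $L$th iterate $\phi^L(y)$ is the distance from $w^Ly$ to the nearest even integer.

Starting from a gate of value $2+y$, a *fold* adds four levels.

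1. There are $w$ gates of value $5-(2+y)=3-y$.
2. There are $w$ gates of value $5-(3-y)=2+y$, each reading one gate of step 1.
3. For each $r\in\{0,2,\dots,w\}$ there is a gate
$$T_r=\min\{(3w+3+r)-w(2+y),\ (4w+3-r)-w(3-y)\}=w+3-|wy-r| .$$
Its first term reads all gates of step 2, and its second reads all gates of step 1.
4. There is one gate of value $\min_r(w+5-T_r)=2+\phi(y)$.

Chain $L$ folds, beginning at the input. Let $2+y_0$ be the value of the input, and let $2+y_l$ be the value of the last gate of the $l$th fold. The circuit has $\Theta(wL)$ gates and terms, and its constants are $O(w)$.

**Lemma 3.1** *If $\delta\le1/(20w^2)$, the chain is $\delta$-admissible. In every $\delta$-evaluation, $|y_{l+1}-\phi(y_l)|\le1/(8w)$ for all $l<L$.*

**Proof:** Relative to the actual value $y_l$, the errors in the four steps are at most $\delta$, $2\delta$, $(2w+1)\delta$ and $(2w+2)\delta\le1/(8w)$. The function $\phi$ maps $[-1/w,1+1/w]$ into $[0,1]$, so by induction every $y_l$ lies in the former interval. The error-free values of the terms in the four steps are then at least $7/4$, $7/4$, $2$ and $2$. They remain at least 1 after the errors. □

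### 3.1 Sensitivity of the primal-dual algorithm

**Theorem 3.1** *For infinitely many $n$ there are an instance with $n$ points and integer distances $O(n^2)$, and a unit interval of prices, on which the primal-dual algorithm behaves as follows.*

*(a) Some variable $\alpha_j(z)$ has $2^{\Omega(n)}$ linear pieces, each with slope of absolute value $2^{\Omega(n)}$.*

*(b) At $2^{\Omega(n)}$ equally spaced prices, the number of centers alternates between two values that differ by $\Omega(n)$.*

**Proof:** Take $\epsilon=\delta=0$, $w=4$ and $M=L$. After the last fold, add $3M$ gates of value $3-y_L$. Use the output term
$$R=(9M+1)-3M(3-y_L)=1+3My_L\ge1 .$$
Then $n=\Theta(L)$, and the distances are $O(n^2)$ by (1).

By Theorem 2.1, the last gate of the last fold pays $2+\phi^L(z-A-2)$. This proves (a). At the price $z=A+2+s/4^L$, for $s=0,\dots,4^L$, we have $y_L=s\bmod2$. The algorithm therefore opens $k_0$ centers for even $s$ and $k_0+M$ centers for odd $s$. □

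**Remark:** The greedy algorithm of [8] cannot behave like this. With integer distances at most $\Delta$, each of its events occurs at a time $c_{ij}$ or $(z+a)/b$, for integers $|a|\le n\Delta$ and $1\le b\le n$. These functions of $z$ cross only $\mathrm{poly}(n,\Delta)$ times. The difference is that a frozen client in the primal-dual algorithm keeps contributing an amount that depends on $z$.

### 3.2 Length of paths

**Theorem 3.2** *Fix $0\le\epsilon\le1/2$. For infinitely many $n$ there are an instance with $n$ points and integer distances $O(n^2)$, and an integer $A=O(n)$, with the following property. Every $(3+\epsilon)$-path from a price at most $A+2$ to a price at least $A+3$ has*

- *$2^{\Omega(n)}$ steps if $\epsilon=0$;*
- *$n^{\Omega(\epsilon^{-1}\log n)}$ steps if $\epsilon>0$.*

*If distances may have $O(n)$ bits, the bound $2^{\Omega(n)}$ holds for every such $\epsilon$.*

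**Proof:** Use the chain of $L$ folds, with $M=1$ and the output term $(1,\emptyset)$. We have $n=\Theta(wL)$ and $n\ge10w$. Hence Lemmas 2.2 and 3.1 apply with $\delta=1/n^2$. We show that a path has at least $(w/2)^L$ steps.

The largest load of a certificate is within $1/n^2$ of its price. So consecutive prices on a path differ by at most $1/n+1/n^2$. Take the last certificate with price at most $A+2$, and the first later one with price at least $A+3$. We consider the part of the path strictly between them. There the payments define $y_0,\dots,y_L$, and each of these changes by at most $1/n^2$ per step.

A *crossing* of $y_l$ is a stretch of the path along which $y_l$ goes from at most $1/4$ to at least $3/4$, or the reverse. Since $y_0$ is within $1/n^2$ of $z-A-2$, it makes a crossing.

We claim that every crossing of $y_l$ contains $w/2$ crossings of $y_{l+1}$ with no step in common. Consider an upward crossing; the other case is symmetric. For each integer $s$ from $w/4$ to $3w/4$, mark the first certificate of the crossing with $y_l\ge s/w$. At that certificate $y_l\le s/w+1/n^2$, so the marks are distinct and occur in order. The function $\phi$ is $w$-Lipschitz and $\phi(s/w)=s\bmod2$. Lemma 3.1 therefore gives, at the mark,
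$$|y_{l+1}-(s\bmod2)|\le\frac w{n^2}+\frac1{8w}\le\frac14 .$$
Consecutive marks thus delimit crossings of $y_{l+1}$, which proves the claim. It follows that $y_L$ makes $(w/2)^L$ crossings, each of at least one step.

Take $w=4$ to get the bound $2^{\Omega(n)}$. By (1) the distances are $O(n)$ when $\epsilon=0$, and they have $O(n)$ bits in general.

For $\epsilon>0$, let $w$ be large and take $L=\lceil\ln w/(2\epsilon)\rceil$. Then $H=4L+1$ and $(1+\epsilon/2)^H=O(w)$. The distances are $O(w^2L)=O(n^2)$. Since $n\le w^2$ for large $w$, we get $(w/2)^L=n^{\Omega(\epsilon^{-1}\log n)}$. □

### 3.3 Finding the right price

**Theorem 3.3** *Given an instance with polynomially bounded integer distances, a number $k$ and a unit interval of prices, it is NP-hard to decide whether the primal-dual algorithm opens exactly $k$ centers at some price in the interval.*

**Proof:** We reduce from 3-SAT with $N$ variables. Take $\epsilon=\delta=0$, $M=1$ and $w=4$, and chain $N-1$ folds. Number the variables from 0. Give the two literals of variable $l$ the values $y_l$ and $1-y_l$.

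Carry each $y_l$ forward by a chain of gates, each equal to 5 minus its predecessor. The values along such a chain alternate between $2+y_l$ and $2+(1-y_l)$. So for some two consecutive levels, every literal has a gate on one of them equal to 2 plus its value.

Let $m_C$ be the largest value of a literal in clause $C$, and let $\mu=\min_Cm_C$. Add the following levels.

1. For each clause $C$ there is a gate of value $3-m_C$, with one term for each literal.
2. There are four gates of value $\min_C\bigl(5-(3-m_C)\bigr)=2+\mu$.
3. There are three gates of value $g=\min\{3,\ 13-4(2+\mu)\}$.

The output term is $R=10-3g$. Every term has value at least 1.

Suppose the formula is unsatisfiable. Then $\mu\le1/2$ at every price in the interval, since otherwise the literals of value above $1/2$ would satisfy it. Hence $R=1$, and the algorithm always opens $k_0$ centers.

Suppose it is satisfiable. The function $\phi$ maps both $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. Taking preimages, we can choose $y_0$ so that every true literal of a satisfying assignment has value at least $3/4$. Then $g\le2$ and $R\ge4$, so the algorithm opens $k_0+1$ centers. Set $k=k_0+1$. □

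**Remark:** Theorems 3.1 and 3.3 extend to the model of [4], in which every node may be a center and demands may be zero. Replace each client by $b_H$ copies with the same edges, and multiply the price by $b_H$. As a site, a client node receives only its own contribution, which is below the price. So the algorithm runs as before. The size grows polynomially, and each $\Omega(n)$ in Theorem 3.1 becomes $n^{\Omega(1)}$.

## 4 Short Paths

In this section we prove two upper bounds, both with tolerance zero. They share one lemma.

Let $\ell\le u$ be vectors, with $\ell$ feasible at price $z$. A feasible $\alpha$ with $\ell\le\alpha\le u$ is *maximal* in this box if every client $j$ has $\alpha_j=u_j$, or has a paid for site $i$ with $c_{ij}\le\alpha_j$. Any feasible vector in the box can be made maximal by raising its coordinates one at a time.

**Lemma 4.1** *Let $\alpha$ be maximal in $[\ell,u]$ at price $z$, and let $z\le z'\le z+\eta$. Let $\ell'\le u'$ be within $\eta$ of $\ell$ and $u$ in every coordinate, with $\ell'$ feasible at $z'$. Then some $\alpha'$ that is maximal in $[\ell',u']$ at price $z'$ is within $n^2\eta$ of $\alpha$ in every coordinate.*

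**Proof:** Put $v_j=\max(\ell'_j,\alpha_j-n\eta)$. Then $\ell'\le v\le u'$ and $v_j\le\alpha_j+\eta$.

We check that $v$ is feasible at $z'$. If every contributor of a site has $v_j=\ell'_j$, its load is at most $z'$. Otherwise one contribution has dropped by $n\eta$ and every other has risen by at most $\eta$. The load is then at most $z$.

Raise $v$ to a maximal vector $\alpha'$. Clearly $\alpha'_j\ge\alpha_j-n\eta$ for all $j$. If $\alpha_j=u_j$, then $\alpha'_j\le\alpha_j+\eta$. Otherwise some site with $c_{ij}\le\alpha_j$ had load $z$. Its new load is at least $z+(\alpha'_j-\alpha_j)-n(n-1)\eta$, and at most $z+\eta$. Hence $\alpha'_j-\alpha_j\le n^2\eta$. □

### 4.1 Factor $3+\epsilon$

The next bound, and the geometric buckets behind it, are due to Ahmadian et al. [1]. It shows that Theorem 3.2 is tight up to the constant in the exponent.

**Theorem 4.1 ([1])** *Let $0<\epsilon\le1$. If all distances and $z^*\ge1$ are polynomially bounded, there is a $(3+\epsilon)$-path from price 1 to price $z^*$ with $n^{O(\epsilon^{-1}\log n)}$ steps.*

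**Proof:** Let $\Delta$ be the largest distance and $\rho=1+\epsilon/2$. Choose $Q=O(\epsilon^{-1}\log n)$ with $\rho^Q/n>\Delta+z^*$. At a given price, let all coordinates of $\alpha^0$ equal $1/n$; this vector is feasible. For $q=1,\dots,Q$, let $\alpha^q$ be maximal between $\alpha^{q-1}$ and the constant vector $\rho^q/n$.

We check that $\alpha=\alpha^Q$ is a $(3+\epsilon)$-certificate. For a client $j$, take the first $q$ with $\alpha^q_j<\rho^q/n$. It exists by the choice of $Q$, and $\alpha_j\ge\rho^{q-1}/n$. Some site $i$ with $c_{ij}\le\alpha^q_j$ is paid for by $\alpha^q$. No contribution to $i$ can grow afterwards, so $t_i\le\rho^q/n\le\rho\alpha_j$. Hence $c_{ij}+2t_i\le(3+\epsilon)\alpha_j$.

When the price rises by $\theta$, update $\alpha^1,\dots,\alpha^Q$ in turn by Lemma 4.1. Each coordinate of $\alpha^Q$ moves by at most $n^{2Q}\theta$. Take $\theta\le n^{-2Q-2}$. □

### 4.2 Factor 7

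For a larger factor a single box is enough. Following [10], define the radius $r_i$ of a site by $\sum_j(r_i-c_{ij})^+=z$. Put
$$m_j=\min_i\,(c_{ij}+6r_i).$$
The vector $m/7$ is feasible, because $m_j/7\le\max(c_{ij},r_i)$ for every $i$.

**Lemma 4.2** *Every vector that is maximal in the box $[m/7,\,m/5]$ is a 7-certificate.*

**Proof:** Let $\alpha$ be such a vector. Fix a client $j$, let the site $h$ attain the minimum in $m_j$, and put $r=r_h$. By the choice of $h$ and the triangle inequality, $c_{hh'}+6r_{h'}\ge6r$ for every site $h'$.

By feasibility at $h$, some client $j'$ has $c_{hj'}<r$ and $\alpha_{j'}\le r$. For every site $h'$,
$$c_{h'j'}+6r_{h'}>c_{hh'}-r+6r_{h'}\ge5r .$$
Thus $\alpha_{j'}<m_{j'}/5$. By maximality there is a paid for site $i$ with $c_{ij'}\le r$, and so $c_{ih}\le2r$.

Any contributor $j''$ of $i$ satisfies
$$5\alpha_{j''}\le c_{hj''}+6r\le c_{ij''}+8r<\alpha_{j''}+8r .$$
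Therefore $t_i<2r$, and $c_{ij}+2t_i\le c_{hj}+6r=m_j\le7\alpha_j$. □

**Theorem 4.2** *Every instance has a 7-path from price 1 to any price $z^*\ge1$ with $O(n^4z^*)$ steps.*

**Proof:** When the price rises by $\theta$, each radius rises by at most $\theta$. So both ends of the box move by at most $6\theta/5$. Apply Lemmas 4.1 and 4.2 with $\theta\le5/(6n^4)$. □
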